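# Sharp sampling limits for event-triggered controllers based on a supremum-norm gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chen, Hill and Du designed an event-triggered law from the supremum-norm gain $\gamma$ between the sampling error of the input and the derivative of the feedback. With $\mu=\gamma'(0)$, their sampling interval can be made to tend to any $T$ with $T\mu<1$. This paper studies how far the constant $1$ can be raised when the feedback and the zero-order hold are kept. For nonlinear systems it cannot be raised: on suitable analytic planar loops, no sampling sequence does better on average, even if computed off line. For single-input linear time-invariant loops under periodic sampling, the exact threshold is a constant $\kappa^*=1.706\ldots$, defined by a series of Bernoulli polynomials. It exceeds the value $\pi/2$ given by the $L_2$ small gain theorem. The same threshold governs local stability of single-input nonlinear loops with a Hurwitz closed-loop linearization. For linear loops with several inputs, every constant below $1.66$ is admissible, and no sampling rule can guarantee more than $2$ on average.

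## 1 Introduction

Every update of a digital controller costs computation and communication. Event-triggered control tries to reduce this cost by choosing the update times from measurements [3,4]. A design is usually assessed by the sampling intervals that it guarantees. To know whether such a guarantee is good, one also needs a bound on what any other design could achieve under the same assumptions.

In the emulation approach, a continuous-time feedback is fixed first, and the admissible intervals are derived from its robustness to sampling errors [5]. Zhu, Chen, Hill and Du [1] used the supremum-norm gain $\gamma$ from the input error to the derivative of the feedback. Their law waits almost $s/\gamma(s)$ when the error has size $s$, and its intervals converge to a value just below $1/\gamma'(0)$. A Lyapunov version was given in [2]. For linear systems, Mirkin [6] showed that the sampling error operator has $L_2$ gain $2T/\pi$; see [7,8] for refinements and a discrete-time version. For one input, the $H_\infty$ norm is at most the peak gain $\gamma_0$, so this gives stability when $T\gamma_0<\pi/2$. That is the best condition in terms of the peak gain that we know of.

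Converse results are available for neighbouring problems. Dahleh and Ohta [9] proved that the $\ell_1$ small gain condition is necessary against general time-varying perturbations. Antunes and Hespanha [10] showed that event triggering cannot improve the trade-off between $\ell_2$ gain and average rate achieved by optimal periodic control of discrete-time linear systems. Necessary information rates are studied in [11]. These results do not decide whether the intervals in [1] are optimal. There the perturbation is the specific operator produced by sampling, and the designer chooses the sampling times.

This paper makes three contributions. First, we show that the law of [1] is worst-case optimal for nonlinear loops, both in its limiting period (Theorem 2.1) and at each error level (Theorem 2.2). The idea of building a system that exhausts a gain bound comes from converse small gain theorems such as [9]. Here a single planar system has to defeat all sampling sequences at once.

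Second, we find the exact constant for periodic sampling of single-input linear loops. All such loops are stable if $T\gamma_0<\kappa^*=1.706\ldots$, and no larger constant is valid (Theorem 3.1). The proof reduces the question to an extremal problem over distributions of delays and shows that a single delay is extremal. A local version for nonlinear loops follows (Corollary 3.1).

Third, we treat linear loops with several inputs. The condition $T\gamma_0<1.66$ suffices for periodic sampling in every input norm. A two-input example limits the average interval of every sampling rule to about $2/\gamma_0$ (Proposition 4.1).

**Notation.** We write $\|r_{[t_1,t_2]}\|=\sup_{t_1\le t\le t_2}\|r(t)\|$. The fractional part of $t$ is $\{t\}$, the dual norm is $\|\cdot\|_*$, and $\mathbb E$ denotes expectation. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## 2 Main results

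### 2.1 Event-Triggered Control Setting

A *loop* is a pair of $C^1$ maps $f,g$, vanishing at the origin, and implemented as
$$\dot x=f(x,u),\qquad u(t)=g(x(t_k)),\quad t\in[t_k,t_{k+1}).\tag{1}$$
Any output map is absorbed into $g$. A *sampling sequence* $0=t_0<t_1<\cdots$ either tends to infinity or is finite, in which case the last input is held forever. It may depend in any way on the loop and the initial state. The number of sampling instants in an interval $I$ is $N(I)$. Put
$$r=g(x)-u,\qquad \xi=\tfrac{d}{dt}g(x),$$
so that $r(t)=\int_{t_k}^t\xi$ on $[t_k,t_{k+1})$. The following is the standing assumption of [1].

**Assumption 2.1.** There are $\beta,\tilde\beta\in\mathcal{KL}$ and $\gamma,\tilde\gamma\in\mathcal K_\infty$ such that, for every bounded piecewise continuous $r$, the system $\dot x=f(x,g(x)-r)$ satisfies
$$\|x(t)\|\le\max\{\tilde\beta(\|x(0)\|,t),\tilde\gamma(\|r_{[0,t]}\|)\},$$
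$$\|\xi(t)\|\le\max\{\beta(\|x(0)\|,t),\gamma(\|r_{[0,t]}\|)\}.$$

We then say that the loop *has gain* $\gamma$. We call it *Hurwitz* if the Jacobian of $f(x,g(x))$ at the origin is Hurwitz.

The law of [1] can be written as
$$t_{k+1}=\inf\{t>t_k:\ t-t_k>\Theta(\|r_{[t_k,t]}\|)\},\qquad \Theta(s)=s/\bar\gamma(s),\tag{2}$$
where we define $\Theta(0)$ by continuity. Suppose that $\mu=\lim_{s\to0^+}\gamma(s)/s\in(0,\infty)$ and $\bar\gamma=\epsilon\gamma$ with $\epsilon>1$. By [1, Theorem 2.1 and Proposition 2.1], the law is globally asymptotically stabilizing and Zeno-free, and its intervals tend to $1/(\epsilon\mu)$.

### 2.2 Nonlinear Systems

Our examples are oscillators whose feedback signal is nearly a triangular wave. The error then grows at almost its maximal speed after most sampling instants, however these are placed.

Fix $0<\eta\le1/12$. For large $n$, the odd polynomial
$$P(y)=\int_0^y(1-v^2)^n\,dv\Big/\int_0^1(1-v^2)^n\,dv$$
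satisfies $|P|\le1$ on $[-1,1]$ and $P\ge1-\eta$ on $[\sin(\pi\eta/2),1]$. Let $h$ be the zero-mean primitive of $P(\cos\theta)$. It contains only odd harmonics, of order at most $d=2n+1$. Hence $h(\theta+\pi)=-h(\theta)$ and $|h|\le\pi/2$.

For $x\in\mathbb R^2$ with polar angle $\theta$, put $\rho=\|x\|^d$. Then $g(x)=\rho h(\theta)$ is a homogeneous polynomial. With $J$ the rotation by $\pi/2$, consider the plant
$$\dot x=\omega Jx+\tfrac1d\,\sigma(\rho,g(x)-u)\,x,\qquad |\sigma|\le\lambda\le\eta\omega/3,\tag{3}$$
where $\omega,\lambda>0$ and $\sigma$ will be chosen below. Nonzero solutions exist for all time, never vanish, and satisfy
$$\dot\theta=\omega,\qquad\dot\rho=\sigma\rho,\qquad |\xi|=\rho\,|\omega h'+\sigma h|\le(1+\eta)\omega\rho.\tag{4}$$

**Lemma 2.1.** For every nonzero solution of (3), every sampling sequence and every interval $I$ of length $\ell$,
$$\operatorname{meas}\{t\in I:|r|\le\eta\rho\}\le\frac{\eta N(I)}{(1-2\eta)\omega}+3\eta\ell+\frac{6\pi\eta}{\omega}.$$

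**Proof:** The ratio $e=r/\rho$ is reset to zero at sampling instants. Between them, $\dot e=\omega h'+\sigma(h-e)$. When $|e|\le1$, the last term has modulus at most $\eta\omega$.

Divide time into half-turns of length $\pi/\omega$. Each consists of an interval of length $\pi\eta/\omega$ and a *good* interval, on which $h'$ has constant sign and $|h'|\ge1-\eta$. Intersect a good interval with $I$ and cut it at the sampling instants.

On each piece, $e$ moves through $[-1,1]$ in one direction only, with speed at least $(1-2\eta)\omega$. It therefore spends at most $2\eta/((1-2\eta)\omega)$ time units in $[-\eta,\eta]$. This bound is halved if the piece starts at a sampling instant, as all pieces but the first do. These pieces give the first term.

The first piece and the interval of length $\pi\eta/\omega$ together contribute at most $3\pi\eta/\omega$. At most $\omega\ell/\pi+2$ half-turns meet $I$, which gives the other two terms. ∎

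**Theorem 2.1.** Let $\mu>0$ and $0<\varepsilon<1$. There is a real-analytic loop with two states, one input and gain $\gamma(s)=\mu s$ that has the following property. For every $x(0)\ne0$ and every sampling sequence for which $x(t)\to0$,
$$\liminf_{t\to\infty}N([0,t])/t\ge(1-\varepsilon)\mu.$$

**Proof:** Set
$$\eta=\frac\varepsilon{12},\qquad c=\frac{\eta}{1+\eta},\qquad\omega=\frac{\mu c}{(1+\eta)^2},\qquad\lambda=\frac{\eta\omega}3.$$
Choose an even integer $p$ with $(1+\eta)^p\ge1+6/\eta$, and use (3) with
$$\sigma(\rho,r)=\lambda\,\frac{r^p-(c\rho)^p}{1+r^p+(c\rho)^p}.$$
Since $\rho^p$ is a polynomial in $x$, the plant is analytic.

(1) *Gain.* Whenever $c\rho\ge(1+\eta)|r|$,
$$\dot\rho\le-\frac\lambda2\,\frac{(c\rho)^p\rho}{1+2(c\rho)^p}.$$
The comparison principle gives $\rho(t)\le\max\{\beta_0(\rho(0),t),(1+\eta)\|r_{[0,t]}\|/c\}$ for some $\beta_0\in\mathcal{KL}$. By (4), Assumption 2.1 holds with $\gamma(s)=(1+\eta)^2\omega s/c=\mu s$.

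(2) *Large errors must be rare.* Suppose that $x(t)\to0$, so that $\rho\le1$ from some time on. With $e=r/\rho$,
$$\frac{d}{dt}\rho^{-p}=-p\lambda F,\qquad F=\frac{e^p-c^p}{1+\rho^p(e^p+c^p)}.$$
We always have $F\ge-c^p$. Also, $F$ increases with $|e|$. Thus, when $\rho\le1$ and $|e|>\eta=(1+\eta)c$,
$$F\ge\tfrac13\big((1+\eta)^p-1\big)c^p\ge2c^p/\eta.$$
Since $\rho^{-p}>0$, the integral $\int_0^tF$ is bounded above. Hence the set where $|e|>\eta$ has measure at most $\eta t/2+O(1)$ in $[0,t]$.

(3) *Counting.* Lemma 2.1 now yields
$$\liminf_{t\to\infty}\frac{N([0,t])}t\ge(1-4\eta)(1-2\eta)\frac\omega\eta=\frac{(1-4\eta)(1-2\eta)}{(1+\eta)^3}\,\mu\ge(1-9\eta)\mu.\qquad∎$$

The next theorem concerns the transient intervals of (2).

**Theorem 2.2.** Let $\gamma\in\mathcal K_\infty$, $s>0$, $L>0$ and $0<\varepsilon<1$. There are a $C^\infty$ Hurwitz loop with two states, one input and gain $\gamma$, and an initial state, with the following property. For every sampling sequence for which $x(t)\to0$, some interval $I$ of length $\ell\ge L$ satisfies
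$$N(I)\ge(1-\varepsilon)\,\ell\,\gamma(s)/s.$$

**Proof:** Set
$$\eta=\frac\varepsilon{12},\quad R=\frac{(1+\eta)s}{\eta(1-2\eta)},\quad\omega=\frac{\gamma(s)}{(1+\eta)R},\quad\lambda=\min\Big\{\frac1L,\frac{\eta\omega}3\Big\}.$$
Choose smooth functions $\chi,\psi$ with values in $[0,1]$ such that:

- $\chi(r)=0$ for $|r|\le s$, and $\chi(r)=1$ for $|r|\ge(1+\eta)s$;
- $\psi(\rho)=1$ for $\rho\le(1-\eta)R$, and $\psi(\rho)=0$ for $\rho\ge R$.

With $\sigma=\lambda(\chi(r)\psi(\rho)-\eta)$, the loop (3) is smooth and Hurwitz.

(1) *Gain.* If $\|r_{[0,t]}\|\le s$, then $\rho(t)=\rho(0)e^{-\lambda\eta t}$. In every case, $\rho(t)\le\max\{\rho(0)e^{-\lambda\eta t},R\}$. Since $(1+\eta)\omega R=\gamma(s)$, Assumption 2.1 follows from (4), with any $\tilde\gamma$ such that $\tilde\gamma(s)\ge R^{1/d}$.

(2) *Counting.* Start at $\rho(0)=(1-\eta)R$. Let $I$ run from the last time at which $\rho=(1-\eta)R$ to the next time at which $\rho=(1-2\eta)R$. Since $\sigma\ge-\lambda\eta$, we have $\ell\ge1/\lambda\ge\max\{L,6\pi/\omega\}$.

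On $I$ we have $\psi=1$, and $\int_I\sigma<0$. Thus $|r|\ge(1+\eta)s$ holds on a subset of measure at most $\eta\ell$. On the rest of $I$, $|r|\le\eta(1-2\eta)R\le\eta\rho$. Lemma 2.1 gives
$$\frac{N(I)}\ell\ge(1-5\eta)(1-2\eta)\frac\omega\eta=\frac{(1-5\eta)(1-2\eta)^2}{(1+\eta)^2}\,\frac{\gamma(s)}s\ge(1-11\eta)\frac{\gamma(s)}s.\qquad∎$$

**Remark 2.1.** From the initial state of Theorem 2.2 we have $|\xi|\le\gamma(s)$, so the law (2) with $\bar\gamma=\epsilon\gamma$ keeps $|r|\le s$. If $\Theta$ is nonincreasing, all its intervals are at least $s/(\epsilon\gamma(s))$. The upper and lower bounds therefore match on the same loop and initial state.

**Remark 2.2.** The plants (3) are not affine in $u$, which [1, Theorem 2.1] does not require. The loop in Theorem 2.1 is not Hurwitz. Corollary 3.1 below shows that this is unavoidable for small $\varepsilon$.

## 3 Linear Systems

### 3.1 Problem Formulation

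A *linear loop* is given by $f=Ax+Bu$ and $g=Kx$, with $u\in\mathbb R^m$ and $A_c=A+BK$ Hurwitz. Then $\dot x=A_cx-Br$. The transfer function from $r$ to $\xi$ and its impulse response are
$$G(s)=-sK(sI-A_c)^{-1}B,\qquad\mathcal G(d\tau)=-KB\,\delta_0(d\tau)-KA_ce^{A_c\tau}B\,d\tau.$$
For a given norm on $\mathbb R^m$, the *peak gain* is the $L_\infty$-induced norm
$$\gamma_0=\sup_{\|\phi\|_*\le1}\int_{[0,\infty)}\|\mathcal G(d\tau)^{\top}\phi\|_*.$$
For $m=1$ it is the total variation of $\mathcal G$. The loop has gain $\mu s$ for every $\mu>\gamma_0$.

Under sampling with period $T$, one has $x(t_{k+1})=\Phi x(t_k)$ for a matrix $\Phi$. We seek the largest constant $\kappa$ such that $T\gamma_0<\kappa$ forces $\Phi$ to be Schur stable.

Let $B_j$ be the Bernoulli polynomials and $b_j(x)=-B_j(\{x\})/j!$. For $j\ge2$,
$$b_j(x)=\sum_{k\ne0}\frac{e^{2\pi ikx}}{(2\pi ik)^j}.\tag{5}$$
For $|\kappa|<2\pi$, define
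$$W_a(\kappa)=\frac\kappa2+\sum_{j\ge1}\kappa^{j+1}b_{j+1}(ja),\qquad\kappa^*=\min\Big\{\kappa>0:\max_{0\le a\le1}W_a(\kappa)=1\Big\}.\tag{6}$$
Lemma 3.2 shows that this minimum exists.

### 3.2 Recursive Estimates

For a bounded $1$-periodic function $\varphi$, put
$$(V_a\varphi)(t)=\int_0^{\{t\}}\varphi(s+a)\,ds.$$
This positive operator is a time shift followed by integration with reset.

**Lemma 3.1.** For real $a_1,a_2,\ldots$, let $M_0=1$ and $M_n=\int_0^1V_{a_n}\cdots V_{a_1}1\,dt$. Then $0\le M_n\le1$ and
$$M_{n+1}=\frac{M_n}2+\sum_{j=1}^nb_{j+1}(a_{n-j+2}+\cdots+a_{n+1})\,M_{n-j}.\tag{7}$$

**Proof:** The bounds are immediate. Let $c_n(k)$ be the Fourier coefficients of $V_{a_n}\cdots V_{a_1}1$. Integration by parts gives, for $k\ne0$,
$$c_{n+1}(k)=\frac{e^{2\pi ika_{n+1}}c_n(k)-M_n}{2\pi ik},\qquad c_0(k)=0.$$
Since $\int_0^1V_a\varphi=\int_0^1(1-s)\varphi(s+a)\,ds$, Parseval's identity gives
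$$M_{n+1}=\frac{M_n}2-\sum_{k\ne0}\frac{e^{2\pi ika_{n+1}}c_n(k)}{2\pi ik}.$$
Solve the first recursion, substitute it into the second, and use (5). ∎

Now let the $a_i$ be independent with a common law $\nu$ on $[0,1]$. Write $S_j=a_1+\cdots+a_j$ and
$$W_\nu(\kappa)=\frac\kappa2+\kappa^2U_\nu,\qquad U_\nu=\sum_{j\ge1}\kappa^{j-1}\,\mathbb E\,b_{j+1}(S_j).$$
For the point mass at $a$, this is $W_a$, and we write $U_a$ for $U_\nu$. The next lemma says that no mixture of shifts reaches the value $1$ before the best single shift does.

**Lemma 3.2.** One has $1.706<\kappa^*<1.707$, and $W_a(\kappa^*)=1$ for some $a\in[0.35,0.45]$. Moreover, $W_\nu(\kappa)<1$ for every $\nu$ and every $0<\kappa<\kappa^*$.

**Proof:** We have $b_j'=b_{j-1}$ off the integers, and on $(0,1)$
$$b_1=\tfrac12-x,\qquad b_2=\tfrac1{24}-\tfrac12(x-\tfrac12)^2,$$
$$b_3=\tfrac16x(x-\tfrac12)(1-x),\qquad b_4=\tfrac1{720}-\tfrac1{24}x^2(1-x)^2.$$
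These formulas and (5) give
$$-\tfrac1{12}\le b_2\le\tfrac1{24},\quad|b_3|\le0.00802,\quad|b_4|\le\tfrac1{720},\quad|b_j|\le\frac{2.08}{(2\pi)^{j}}\ \ (j\ge5).\tag{8}$$
Throughout, $0\le\kappa\le1.707$. With $q=1.707/(2\pi)$,
$$\sum_{j\ge5}jq^{j-1}<0.0403,\qquad\sum_{j\ge6}jq^{j-1}<0.013,\qquad\sum_{j\ge6}j^2q^{j-1}<0.084.$$
Let $\bar a$ and $v$ be the mean and variance of $\nu$. The proof has five steps.

(1) *Monotonicity.* By (8),
$$W_\nu'(\kappa)\ge0.5-0.2845-0.0702-0.0277-0.0134>0.$$

(2) *A quadratic majorant.* For $x_0\in[0.7,0.9]$ and $x\in[0,2]$, we claim that
$$b_3(x)\le b_3(x_0)+b_2(x_0)(x-x_0)+0.055(x-x_0)^2.\tag{9}$$
Put $\delta=x-x_0$ and $c=1-x_0\in[0.1,0.3]$. On $(0,2)$ we have $b_3''=\frac12-x+\mathbf 1_{x>1}$ almost everywhere. The Taylor remainder is therefore $E\delta^2/2$, where
$$E=c-\tfrac12-\tfrac\delta3+(1-c/\delta)^2\,\mathbf 1_{\delta>c}.$$
If $\delta\le c$, then $\delta\ge c-1$ gives $E\le2c/3-1/6<0.04$. Otherwise let $y=c/\delta\in(0,1)$, so that
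$$E=c\Big(1-\frac1{3y}\Big)-\frac12+(1-y)^2.$$

For $y\ge1/3$, this is at most $0.3(3y-1)-\frac12+(1-y)^2$. That function is convex and at most $0.1$ at both endpoints.

For $y<1/3$, we have $E\le0.6-D$ with $D=\frac1{30y}+(2-y)y$. If $y\le0.19$, then $D\ge2\sqrt{1.81/30}>0.49$. If $y\ge0.19$, then $D\ge\frac1{30y}+\frac53y$, which is increasing there and exceeds $0.49$ at $y=0.19$. Thus $E\le0.11$ in all cases, proving (9).

(3) *The case $\bar a\in[0.35,0.45]$.* We have $\mathbb Eb_2(S_1)=b_2(\bar a)-v/2$. By (9) with $x_0=2\bar a$,
$$\kappa\,\mathbb Eb_3(S_2)\le\kappa b_3(2\bar a)+0.188v.$$
For $j\ge3$, Taylor's formula and $\operatorname{Var}S_j=jv$ give
$$\mathbb Eb_{j+1}(S_j)\le b_{j+1}(j\bar a)+\tfrac12jv\max b_{j-1}.$$
By (8), these corrections add at most
$$\tfrac v2(0.3643+0.1596+0.0590+0.0271)=0.305v$$
to $U_\nu$. Since $0.188+0.305<0.5$, we obtain
$$W_\nu(\kappa)\le W_{\bar a}(\kappa).\tag{10}$$

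(4) *Other values of $\bar a$.* Take $\kappa=1.707$. By (8), the terms of $U_\nu$ with $j\ge4$ sum to less than $0.0015$. If $\bar a\le0.35$, then $\mathbb Eb_2(S_1)\le b_2(0.35)$, and
$$U_\nu\le0.03042+0.01370+0.00405+0.0015<0.05.$$
If $\bar a=0.45+t$ with $t\ge0$, use (9) at $x_0=0.9$. Also use the Taylor bound of step (3) for $j=3$, together with $b_4(3\bar a)\le b_4(1.35)+3t\max b_3$. This gives
$$\begin{aligned}\mathbb Eb_2(S_1)&\le0.04042+0.05t-0.5t^2-0.5v,\\ \kappa\,\mathbb Eb_3(S_2)&\le0.01025-0.130t+0.376t^2+0.188v,\\ \kappa^2\,\mathbb Eb_4(S_3)&\le-0.00223+0.071t+0.183v.\end{aligned}$$
Adding these bounds and $0.0015$ again gives $U_\nu<0.05$. In both cases
$$W_\nu(1.707)<0.8535+0.05\cdot1.707^2<1.\tag{11}$$

(5) *Location of $\kappa^*$.* The terms of $W_{2/5}$ up to degree six are
$$\frac\kappa2+\frac{11\kappa^2}{300}+\frac{\kappa^3}{125}+\frac{29\kappa^4}{90000}-\frac{43\kappa^5}{375000}-\frac{\kappa^6}{30240}.$$
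At $1.707$ this exceeds $1.00038$, while the remainder has modulus at most $2.08q^7/(1-q)<0.00032$. Hence $\kappa^*$ exists and is less than $1.707$.

Now take $\kappa=1.706$. The polynomial is below $0.999695$, the next coefficient $b_7(2/5)$ is negative, and later terms sum to less than $0.000085$. Thus $W_{2/5}(1.706)<0.99978$.

At $a=2/5$, the first five terms of $\partial_aU_a=\sum_jj\kappa^{j-1}b_j(ja)$ are, to five decimals, $0.1$, $-0.01137$, $-0.06985$, $-0.02008$ and $0$. The rest has modulus below $0.00431$, so $|\partial_aU_a|<0.0057$ at this point.

On $[0.35,0.45]$ we have $b_1(2a)\le-0.2$ and $b_2(3a)\le b_2(0.35)$. Therefore
$$\partial_a^2U_a\le-1-1.364+0.797+0.638+0.295+0.175<-0.4.$$
It follows that, on this interval,
$$W_a(1.706)<0.99978+1.706^2\cdot\frac{0.0057^2}{0.8}<1.$$
All other $a$ are covered by (11). By step (1), $\kappa^*>1.706$, and the maximum in (6) at $\kappa^*$ is attained in $[0.35,0.45]$. The last assertion follows from (10), (11) and step (1). ∎

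### 3.3 Sampled-Data and Event-Triggered Control

**Theorem 3.1.** Consider linear loops sampled with period $T>0$.

(a) If $m=1$ and $T\gamma_0<\kappa^*$, the sampled loop is exponentially stable.

(b) For every $\kappa>\kappa^*$, there is a finite-dimensional linear loop with $m=1$ and $T\gamma_0\le\kappa$ for which $\Phi$ has an eigenvalue of modulus greater than $1$.

(c) For every $m$ and every norm on $\mathbb R^m$, the sampled loop is exponentially stable if $T\gamma_0<1.66$.

**Proof:** Rescale time so that $T=1$. This preserves $T\gamma_0$.

(1) *Proof of (a).* Suppose that $\Phi$ has an eigenvalue $z$ with $|z|\ge1$. There is then a nonzero complex solution on $\mathbb R$ with $x(t+1)=zx(t)$. It is bounded on $(-\infty,1]$, so
$$x(t)=-\int_0^\infty e^{A_c\tau}Br(t-\tau)\,d\tau,\qquad\xi=\mathcal G*r.\tag{12}$$
In particular $r\not\equiv0$ and $\gamma_0>0$.

Let $\varphi$ be the periodic extension of $|r|$ from $[0,1)$. Then $|r(t)|\le\varphi(t)$ for all $t<1$. Let $\nu$ be the image of $|\mathcal G|/\gamma_0$ under $\tau\mapsto\{-\tau\}$. From $r(t)=\int_0^t\xi$ on $[0,1)$, we get $\varphi\le\gamma_0\,\mathbb EV_{a_1}\varphi$. Iterating,
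$$0<\int_0^1\varphi\le\gamma_0^n\,\mathbb EM_n\,\sup\varphi.\tag{13}$$

The two factors in each summand of (7) are independent. Taking expectations gives, for small $|\zeta|$,
$$\sum_{n\ge0}\mathbb EM_n\,\zeta^n=\frac1{1-W_\nu(\zeta)}.$$
By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$. By Lemma 3.2, the right side is analytic at every point of $(0,\kappa^*)$. The radius is therefore at least $\kappa^*$. So $\gamma_0^n\,\mathbb EM_n\to0$, contradicting (13).

(2) *Proof of (c).* At $\kappa=1.66$, (8) gives
$$\frac\kappa2+\sum_{j\ge2}\kappa^j\max b_j<0.83+0.1149+0.0367+0.0106+0.0037<1.$$
Induction in (7) shows that $M_n\le1.66^{-n}$ for every sequence of shifts.

Suppose again that there is a solution as in (12). For real $\phi$ with $\|\phi\|_*\le1$, let $\varphi_\phi$ be the periodic extension of $|\phi^\top r|$ from $[0,1)$. These functions have a common bound $C$. Write $\mathcal G(d\tau)^\top\phi=\psi_\tau\,\nu_\phi(d\tau)$, where $\|\psi_\tau\|_*=1$ and the positive measure $\nu_\phi$ has mass at most $\gamma_0$. As before,
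$$\varphi_\phi\le\int V_{-\tau}\varphi_{\psi_\tau}\,\nu_\phi(d\tau).$$
Let $Q_n$ be the supremum of $\int_0^1V_{a_n}\cdots V_{a_1}\varphi_\phi$ over all shifts and all $\phi$. Then $Q_n\le\gamma_0Q_{n+1}$ and $Q_n\le C\cdot1.66^{-n}$. Hence $Q_0=0$, contradicting $r\not\equiv0$.

(3) *A characteristic function.* We turn to (b), assuming without loss of generality that $\kappa<2$. We use the usual alias expansion of sampled-data theory, as in [12].

Let $G$ be scalar and analytic, with $|G|\le2$ on $\operatorname{Re}s>0$. For $\operatorname{Re}p>0$, $|p|<1$ and $G(p)\ne p$, put $p_k=p+2\pi ik$ and
$$\Delta_G(p)=\frac12+\frac1{p-G(p)}+\sum_{k\ne0}\Big[\frac1{p_k-G(p_k)}-\frac1{2\pi ik}\Big].$$
The summands are $O(k^{-2})$, uniformly in $G$ and $p$.

We claim that if $G$ comes from a linear loop and $\Delta_G(p)=0$, then $e^p$ is an eigenvalue of $\Phi$. Define, with local $L_2$ convergence,
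$$r(t)=-(1-e^{-p})\sum_k\frac{e^{p_kt}}{p_k-G(p_k)},$$
and define $x$ by the integral in (12). Then $x(t+1)=e^px(t)$ and
$$Kx(t)=(1-e^{-p})\sum_k\Big[\frac1{p_k}-\frac1{p_k-G(p_k)}\Big]e^{p_kt},$$
with absolute convergence.

The Fourier coefficients of $e^{-p\{t\}}$ are $(1-e^{-p})/p_k$, and their symmetric sum is $(1+e^{-p})/2$. Consequently
$$Kx(t)-r(t)=e^{p\lfloor t\rfloor}\ \text{ a.e.},\qquad Kx(0)=1-(1-e^{-p})\Delta_G(p)=1.$$
Thus the input $u=Kx-r$ equals $Kx(\lfloor t\rfloor)$. So $x$ is a nonzero solution of the sampled loop, and the claim follows.

(4) *Two delays.* Take $a$ from Lemma 3.2, let $\tau=1-a$, and for a positive integer $L$ put
$$G_L(s)=\frac\kappa2\big(e^{-\tau s}-e^{-(\tau+L)s}\big),\qquad y(\zeta)=\frac\kappa2(1-e^{-\zeta}).$$
The point $\zeta_0=i\pi-\log(2\kappa^*/\kappa-1)$ has positive real part, and $y(\zeta_0)=\kappa^*$. For $p=\zeta/L$,
$$G_L(p_k)=e^{-\tau\zeta/L}e^{2\pi ika}y(\zeta).$$
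Hence, uniformly on a small closed disc about $\zeta_0$, as $L\to\infty$,
$$\Delta_{G_L}(\zeta/L)\to\frac12-\frac1y+\sum_{k\ne0}\Big[\frac1{2\pi ik-ye^{2\pi ika}}-\frac1{2\pi ik}\Big]=\frac{W_a(y)-1}y.$$
The equality follows from a geometric expansion and (5). The limit vanishes at $\zeta_0$ and is not identically zero. By Hurwitz's theorem on zeros of analytic limits, $\Delta_{G_L}$ has an isolated zero with positive real part for large $L$. Fix such an $L$.

(5) *Finite-dimensional realization.* Put
$$G_{L,n}(s)=\frac\kappa2\Big[\Big(1+\frac{\tau s}n\Big)^{-n}-\Big(1+\frac{(\tau+L)s}n\Big)^{-n}\Big].$$
Each power is the Laplace transform of a probability density, so the peak gain is at most $\kappa$. Since $G_{L,n}(0)=0$, the function $G_{L,n}(s)/s$ is real rational, stable and strictly proper. Realize it as $-K(sI-A_c)^{-1}B$ with $A_c$ Hurwitz, and set $A=A_c-BK$.

As $n\to\infty$, $G_{L,n}\to G_L$ locally uniformly. Hence $\Delta_{G_{L,n}}\to\Delta_{G_L}$ uniformly near the zero found in step (4). Hurwitz's theorem and step (3) give an eigenvalue of modulus greater than $1$ for large $n$. ∎

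The same constant is the threshold for the limiting period of (2).

**Corollary 3.1.** Let $\mu>0$, and let $\Theta$ in (2) be any continuous positive function with $\Theta(0)=T$.

(a) If $T\mu<\kappa^*$, the law (2) locally exponentially stabilizes every single-input Hurwitz loop whose gain satisfies $\lim_{s\to0^+}\gamma(s)/s=\mu$.

(b) If $T\mu>\kappa^*$, there is a single-input linear loop with gain $\mu s$ whose origin is unstable under (2).

**Proof:** As $x(t_k)\to0$, the error tends to zero uniformly on bounded holding intervals, so $t_{k+1}-t_k\to T$. Therefore
$$x(t_{k+1})=\Phi x(t_k)+o(\|x(t_k)\|),$$
where $\Phi$ belongs to the linearized loop with period $T$.

For (a), apply Assumption 2.1 with $x(0)=0$ and input $\delta r$, divide by $\delta$, and let $\delta\to0^+$. This shows that the linearized loop has $\gamma_0\le\mu$, so $\Phi$ is Schur stable by Theorem 3.1(a). For (b), take the loop of Theorem 3.1(b) with $\kappa^*<\kappa<T\mu$. Both conclusions follow from Lyapunov's indirect method for maps. ∎

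**Remark 3.1.** Theorem 3.1 replaces $\pi/2$ by the optimal constant in the single-input peak-gain condition. It does not supersede the $H_\infty$ test of [6]. That test also covers aperiodic sampling, and it can be better on a loop whose $H_\infty$ norm is well below its peak gain.

## 4 A Two-Input Example

Theorem 3.1(b) concerns periodic sampling. The following example limits what any sampling rule can guarantee for linear loops.

**Proposition 4.1.** For every $0<\varepsilon<1$, there is a linear loop with two states, two inputs and Euclidean peak gain $\gamma_0>0$ that has the following property. Every sampling sequence that keeps a solution with $x(0)\ne0$ bounded satisfies
$$\liminf_{t\to\infty}N([0,t])/t\ge(1-\varepsilon)\gamma_0/2.$$

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. Choose $w\ge8$ with $(w-1)/(w+1)\ge1-\varepsilon$. Put $c=4-iw$ and $\alpha=i-\lambda+\lambda c$, where $\lambda>0$ is small. Consider
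$$\dot x=\alpha x-\lambda cu,\qquad g(x)=x.$$
Then $\dot x=(i-\lambda)x+\lambda cr$. For small $\lambda$, this gives
$$0<\gamma_0\le|c|\big(\sqrt{1+\lambda^2}+\lambda\big)\le w+1.$$
Holding the input for time $\tau$ multiplies the state by
$$\Phi(\tau)=e^{\alpha\tau}\Big[1-\frac{\lambda c}\alpha(1-e^{-\alpha\tau})\Big],\qquad\operatorname{Re}\alpha=3\lambda.$$

For small $\lambda$, the bracket differs from $1$ by at most $4\lambda|c|\le1/2$. Hence $\log|\Phi(\tau)|\ge3\lambda\tau-8\lambda|c|$, which is at least $\lambda\tau$ when $\tau\ge4|c|$.

On $[0,4|c|]$, the function $\lambda^{-1}\log|\Phi(\tau)|-\tau$ converges uniformly, as $\lambda\to0$, to
$$2\tau-4\sin\tau+w(1-\cos\tau)\ \ge\ w-2\sin\tau-w\cos\tau\ \ge\ w-\sqrt{w^2+4}\ \ge\ -\frac2w.$$
Thus, for small $\lambda$, we have $\log|\Phi(\tau)|\ge\lambda\big(\tau-\frac2{w-1}\big)$ for all $\tau\ge0$. Summing over the holding intervals gives
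$$\log|x(t)|\ge\log|x(0)|+\lambda\Big(t-\frac{2N([0,t])}{w-1}\Big).$$
Boundedness forces $\liminf N([0,t])/t\ge(w-1)/2\ge(1-\varepsilon)\gamma_0/2$. ∎

## 5 Conclusion

With the feedback and the zero-order hold fixed, the sampling intervals of [1] are worst-case optimal among all sampling sequences under the assumptions made there. For single-input linear loops, and locally for single-input Hurwitz loops, the bound on the limiting period of that law can be multiplied by $\kappa^*=1.706\ldots$ and by no larger constant. Two constants for linear loops with arbitrarily many inputs remain undetermined. The one for periodic sampling lies between $1.66$ and $\kappa^*$. The one for the average interval of the best sampling rule lies between $1.66$ and $2$.

## References

[1] L. Zhu, Z. Chen, D. J. Hill and S. Du. Event-triggered controllers based on the supremum norm of sampling-induced error. arXiv:1806.05464.

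[2] L. Zhu and Z. Chen. A sampling control framework and applications to robust and adaptive control. arXiv:2204.13855.

[3] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52, 2007.

[4] T. Liu and Z.-P. Jiang. A small-gain approach to robust event-triggered control of nonlinear systems. *IEEE Trans. Automat. Control*, 60, 2015.

[5] D. Nešić, A. R. Teel and D. Carnevale. Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems. *IEEE Trans. Automat. Control*, 54, 2009.

[6] L. Mirkin. Some remarks on the use of time-varying delay to model sample-and-hold circuits. *IEEE Trans. Automat. Control*, 52, 2007.

[7] H. Fujioka. Stability analysis of systems with aperiodic sample-and-hold devices. *Automatica*, 45, 2009.

[8] S. Wildhagen et al. Improved stability conditions for systems under aperiodic sampling: model- and data-based analysis. arXiv:2103.14353.

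[9] M. A. Dahleh and Y. Ohta. A necessary and sufficient condition for robust BIBO stability. *Systems Control Lett.*, 11, 1988.

[10] D. J. Antunes and J. P. Hespanha. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033.

[11] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594.

[12] M. Araki, Y. Ito and T. Hagiwara. Frequency response of sampled-data systems. *Automatica*, 32, 1996.
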